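# Online Learning over Ellipsoids in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning under a dense quadratic constraint in $\mathbb R^d$ normally costs a matrix-vector product in every round, whether or not the learner projects. We ask whether this cost is necessary. For linear and generalized linear losses with oblivious features, it is not. Given a factorization of the constraint, $O(\sqrt T)$ regret is attainable with $\tilde O(d^2+dT)$ operations in total, which is nearly linear in the input size. All iterates are feasible, and neither bound depends on the curvature of the set. For $\beta$-smooth convex losses, the work of $\tilde O(1+\beta\sqrt T)$ products suffices against oblivious adversaries, and that of $\tilde O(\sqrt T+\sqrt\beta\,T^{3/4})$ products against adaptive ones, plus $\tilde O(d)$ per round. For algorithms that build their iterates by linear combinations of vectors, these bounds are optimal up to logarithmic factors whenever the number of products is at most $d$.

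## 1 Introduction

A step of Online Gradient Descent (OGD; Zinkevich, 2003) takes $O(d)$ operations, but keeping the iterate feasible can take many more. This paper concerns the basic example of a dense quadratic constraint,
$$\mathcal K:=\{x\in\mathbb R^d:\ x^\top Ax\le 1\},\qquad A\succ0. \tag{1}$$

There are two established ways to obtain $O(\sqrt T)$ regret over such a set. The first is to factorize $A$ and run OGD in coordinates where $\mathcal K$ is a ball. Each gradient must be mapped into these coordinates and each iterate mapped back, so the cost is $O(d^3+d^2T)$.

The second is the approximate projection of Levy and Krause (2019), for whom (1) is the main application. It needs no factorization and costs $O(d^2T\log T)$. Its regret bound carries a curvature factor that grows with the condition number of $A$.

Both bounds contain the term $d^2T$, although the gradients and iterates consist of only $O(dT)$ numbers. We ask how much of this term is needed.

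**Contribution:** The answer depends on the losses and on what the adversary sees. In the following table, an entry $n$ means that, after one factorization, $O(\sqrt T)$ expected regret is attainable on every ellipsoid with $\tilde O(d^2n+dT)$ operations.

| Losses | Oblivious adversary | Adversary sees past plays | Adversary sees the current play |
|---|---|---|---|
| Linear | $\mathbf 1$ | $\mathbf{T^{1/2}}$ | $T$ |
| Smooth convex | $\mathbf{T^{1/2}}$ | $\mathbf{T^{3/4}}$ | $T$ |
| Lipschitz convex | $T$ | $T$ | $T$ |

The entries $T$ are attained by OGD, and the four bold entries are new (Theorems 4.1 and 4.2). The entry $1$ also covers nonsmooth generalized linear losses, such as the hinge loss. For these, only the features need to be oblivious.

Theorem 5.1 gives unconditional lower bounds for learners that form their plays by linear combinations of stored vectors. This class contains both approaches above, as well as ours. For each entry $n>1$, such learners need $\tilde\Omega(d^2\min\{n,d\})$ operations. In the first row and the last column they need $\tilde\Omega(d^2n)$.

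**Related work:** Projection-free learning from membership, separation or constraint-gradient queries was developed further by Mhammedi (2022, 2025), Garber and Kretzu (2022), Lu et al. (2023), and Hutchinson and Alizadeh (2025). These guarantees use order $T$ queries or more, and on (1) a query is a dense product. Weibel et al. (2026) and Aggarwal (2026) prove tight tradeoffs for linear optimization oracles. They count oracle calls, whereas we count arithmetic for an explicitly given set.

Lazy algorithms change their play rarely (Kalai and Vempala, 2005; Sherman and Koren, 2021). Agarwal et al. (2023) obtain $O(\sqrt T)$ regret against oblivious adversaries with $\tilde O(\sqrt{dT})$ switches. Even at one product per switch, this saves nothing for $T\le d$, and it reaches linear amortized time only for $T\ge d^3$. Luo et al. (2016) and Cutkosky and Sarlos (2019) give preconditioned methods with linear time per round, but not curvature-free regret over an arbitrary ellipsoid. Bernstein et al. (2025) separate oblivious from adaptive adversaries in running time for dynamic graph problems.

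Several of our ingredients are borrowed. The outer loop combines the minimax potential of Abernethy et al. (2008) with steps in a Dikin-type ellipsoid (Abernethy et al., 2012). Sampling a difference from an exactly computed reference point follows Carmon et al. (2019), and sampling products from stored images of a frame appears in Fuchs et al. (2022). We also use dyadic partial sums (Dwork et al., 2010), clipped frame coefficients (Lyubarskii and Vershynin, 2010), and the norm estimation method of Cherapanamjeri and Nelson (2022). The lower bound hides directions in the manner of Nemirovski and Yudin (1983) and counts sign patterns in the manner of Warren (1968).

## 2 Setting and Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its unit ball. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dT)$. The horizon $T\ge2$ is known. Time is the number of exact arithmetic operations, including square roots and random draws.

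**Ellipsoids:** We are given an invertible $L$ with $\mathcal K=L\mathbb B$. A Cholesky factorization of $A^{-1}$ provides it in $O(d^3)$ time, or faster with fast matrix multiplication. Ellipsoids with other centers are handled by translation.

**Online Learning:** In round $t$ the learner plays $x_t\in\mathcal K$. It then observes the value and a subgradient $g_t$ at $x_t$ of a convex loss $f_t:\mathbb R^d\to\mathbb R$. Its regret is
$$\mathrm{Regret}_T:=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary chooses $f_t$ knowing $x_1,\dots,x_{t-1}$. An *anticipating* adversary also knows $x_t$, as in the protocol of Levy and Krause (2019). The three are equally strong against deterministic learners.

**Normalization:** Let $F_t(u):=f_t(Lu)$ and $r_t:=-L^\top g_t$. We assume that all subgradients of $F_t$ on $\mathbb B$ have norm at most $1$. A loss is *$\beta$-smooth* if $\nabla F_t$ is $\beta$-Lipschitz on $\mathbb B$.

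This includes the usual Euclidean assumptions. If $\mathcal K$ has diameter $D$, and $f_t$ is $G$-Lipschitz with $\beta_f$-Lipschitz gradient, divide the losses by $GD/2$. Then $\beta=\beta_fD/(2G)$, and our regret bounds become $O(GD\sqrt T)$.

**Preliminaries:** We access a matrix through its values on a random *dictionary*.

**Lemma 2.1.** *Fix a $d\times d$ matrix $L'$, and a set $\mathcal Z\subset\mathbb B$ of at most $2T$ vectors that need not be known. In time $\tilde O(d^2)$ one can draw $N=\tilde O(d)$ vectors $z_i$ and compute all $L'z_i$, so that the following hold with probability at least $1-T^{-2}$.*

1. *$\frac1N\sum_iz_iz_i^\top=I$.*
2. *For every $s\in\mathbb R^d$, at least $55\%$ of the indices satisfy $|\langle z_i,s\rangle|\ge\|s\|/2$, and at least $55\%$ satisfy $|\langle z_i,s\rangle|\le\|s\|$.*
3. *$\langle z_i,\zeta\rangle^2\le\Lambda$ for all $i$ and all $\zeta\in\mathcal Z$, where $\Lambda=O(\log^2(dT))$.*

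*Proof.* Padding with zeros, we may assume that $d$ is a power of two. Let $H$ be the $\pm1$ Walsh–Hadamard matrix, and let $D_1,\dots,D_M$ be diagonal with independent standard Gaussian entries.

Theorem 1.1 of Cherapanamjeri and Nelson (2022) states the following. Let $\phi$ be $1$-Lipschitz and $M\ge c\,\epsilon^{-2}\log^5(d/\epsilon)\log(1/\eta)$, where $c$ is an absolute constant. With probability $1-\eta$, simultaneously for all $s\in\mathbb B$, the average of $\phi$ over the entries of $HD_1s,\dots,HD_Ms$ is within $\epsilon$ of its expectation under $\mathcal N(0,\|s\|^2)$.

Put $\Sigma:=\frac1M\sum_jD_j^2$, and let the $z_i$ be the rows of the matrices $HD_j\Sigma^{-1/2}$. Property 1 is an identity. Fast Hadamard transforms give all images in time $O(Md^2\log d)$.

For polylogarithmic $M$, the diagonal of $\Sigma^{-1/2}$ lies in $[0.99,1.01]$ with the required probability. A standard Gaussian has magnitude at least $0.55$ with probability above $0.58$, and at most $0.95$ with probability above $0.65$. Consider the two $25$-Lipschitz functions of the magnitude that rise from $0$ to $1$ on $[0.51,0.55]$ and fall from $1$ to $0$ on $[0.95,0.99]$. Applying the cited theorem to these functions divided by $25$, with $\epsilon=10^{-3}$, gives Property 2.

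Finally, all entries of the $z_i$ are $O(\sqrt{\log(dT)})$ with the required probability. Given their magnitudes, the signs within each $z_i$ are independent and uniform. Hoeffding's inequality and a union bound give Property 3. □

Property 1 implies $\|z_i\|^2\le N$. If $s=L'^\top g$ and we store only $g$, then $\langle z_i,s\rangle=\langle L'z_i,g\rangle$ is available in time $O(d)$.

Let $\nu(s)$ be twice the median of $|\langle z_i,s\rangle|$ over $O(\log T)$ fresh uniform indices. By Property 2, even when $s$ depends on the dictionary, with probability $1-T^{-3}$,
$$\|s\|\le\nu(s)\le2\|s\|. \tag{2}$$

**Convention:** We analyze an idealized execution in which a bad dictionary is redrawn and an estimate violating (2) is replaced by the true norm. Our algorithms use at most $T$ dictionaries and $O(T\log T)$ estimates in expectation. The real and idealized executions can therefore be coupled to agree with probability $1-O(1/T)$. Since $|\mathrm{Regret}_T|\le2T$, their expected regrets differ by $O(1)$.

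Feasibility will not depend on these events. The real algorithm plays $0$ from then on if it exceeds its time budget. So a time bound that holds with probability $1-O(1/T)$ can be enforced surely, at the same cost in regret.

## 3 Learning from Few Exact Products

This section introduces the Anchor procedure (Alg. 1), which multiplies by $L$ only at the start of a phase. Within a phase it calls a weak learner, which we call a *probe*. Throughout,
$$C:=33,\qquad\kappa:=2C^2,\qquad\lambda:=5C^3 .$$

**Definition 3.1** (Probe). *A probe with scale $\delta\ge1$ receives vectors $v_t\in\mathbb B$ and may stop after any round. Before seeing $v_t$, it defines an ideal vector $w_t$, which it need not compute, and outputs an estimate $\hat w_t$. We require that when its run ends, after $\ell$ rounds,*
$$\max_t\|w_t\|\le C\delta,\qquad\Big\|\sum_tv_t\Big\|\le C\delta,\qquad\sum_t\langle v_t,w_t\rangle\ge\delta^2\,\mathbf 1\{\text{it stopped}\}-C\ell. \tag{3}$$

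---

**Algorithm 1** Anchor

**Input:** $L$, an integer $n\in[1,T]$, a probe. Set $Z\leftarrow\lambda^2T$.

**Repeat** until round $T$, where $t_0$ is the number of rounds played so far:

1. Compute $S=\sum_{t\le t_0}r_t$, $\ Y=\sqrt{Z+\lambda^2(T-t_0)}$ and $\Phi=\sqrt{\|S\|^2+Y^2}$.
2. Let $p=S/\Phi$, $\ b=Y/\Phi$, $\ W=I-pp^\top/(1+b)$ and $\delta=\sqrt{Z/n}/\lambda$.
3. Draw a fresh dictionary for $L'=LW$, and start a probe with scale $\delta$.
4. In each round until the probe stops:
   - Get $\hat w_t$, and replace it by $0$ if $\|\hat w_t\|>C\delta\sqrt n$.
   - Play $x_t=L\hat u_t$, where $\hat u_t=p+\kappa W\hat w_t/\Phi$.
   - Pass $v_t=Wr_t$ to the probe.
5. Set $Z\leftarrow Z+\delta^2$.

---

**Algorithm description:** The anchor $p$ is a regularized leader, and $W$ describes an ellipsoid around it that fits in $\mathbb B$. A probe stops only after its ideal vectors have earned a profit. Anchor uses this profit to increase $Z$, which enlarges the scale of the next probe. The scales thus grow geometrically. The conditions (3) leave room for constant factors, so the crude estimates (2) will be enough to meet them.

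Write $u_t:=p+\kappa Ww_t/\Phi$ for the ideal play.

**Theorem 3.1.** *With any probe, Anchor has $O(n\log T)$ phases, the points $u_t$ and $\hat u_t$ lie in $\mathbb B$, and*
$$\mathrm{Regret}_T\le\lambda\sqrt{2T}+\sum_{t=1}^T\langle r_t,u_t-\hat u_t\rangle. \tag{4}$$

**Efficient implementation:** We never compute $r_t$ or $v_t=-L'^\top g_t$. A sum of such vectors is stored as the corresponding sum of gradients. Steps 1–3 take time $\tilde O(d^2)$. Each estimate $\hat w_t$ will be a combination of dictionary vectors, so we can maintain $L'\hat w_t$ alongside it. The play $x_t=Lp+\kappa L'\hat w_t/\Phi$ then costs $O(d)$.

### 3.1 Proof of Theorem 3.1

*Proof.* Since $\|p\|^2=1-b^2$, we have $W^2=I-pp^\top$, $Wp=bp$ and $\|W\|\le1$. Also $\delta\ge1$, and
$$\frac\delta\Phi\le\frac\delta Y\le\frac1{\lambda\sqrt n}. \tag{5}$$

Both $u_t$ and $\hat u_t$ have the form $p+bWq$ with $\|q\|\le\kappa C\delta\sqrt n/Y\le2/5$. They are feasible because
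$$\|p+bWq\|^2\le1-b^2+b^2(2\|q\|+\|q\|^2)\le1 .$$

If a probe stops, (3) gives $\delta^2\le C\ell(\delta+1)$, so $\delta\le2CT$. Each phase multiplies $\delta^2$ by $1+1/(\lambda^2n)$. Hence there are $O(n\log T)$ phases.

For the regret, fix a phase of length $\ell$. With sums taken over this phase, put
$$\Delta:=\sum r_t,\qquad s:=W\Delta,\qquad\Gamma:=\sum\langle v_t,w_t\rangle,\qquad\Psi:=\Phi+\langle p,\Delta\rangle .$$
Expanding the definitions gives
$$\Phi+\sum\langle r_t,u_t\rangle=\Psi+\frac{\kappa\Gamma}\Phi,\qquad\|S+\Delta\|^2+Y^2=\Psi^2+\|s\|^2. \tag{6}$$
Moreover, $|\langle p,\Delta\rangle|=|\langle p,s\rangle|/b\le C\delta\Phi/Y\le\Phi/2$. Thus $\Phi/2\le\Psi\le3\Phi/2$.

Suppose that another phase follows, with potential $\Phi'$. By (6), $\Phi'^2=\Psi^2+\|s\|^2+\delta^2-\lambda^2\ell$. Using $\lambda^2/3\ge\kappa C$ and (3),
$$\Phi'\le\Psi+\frac{\Phi'^2-\Psi^2}{2\Psi}\le\Psi+\frac{2C^2\delta^2-\lambda^2\ell/3}\Phi\le\Psi+\frac{\kappa\Gamma}\Phi .$$

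In the last phase, $Y^2=Z+\lambda^2\ell$ and $Z\ge C^2\delta^2\ge\|s\|^2$. So (6) gives $\|S+\Delta\|^2\le\Psi^2-\lambda^2\ell$, and in the same way,
$$\|S+\Delta\|\le\Psi-\frac{\lambda^2\ell}{3\Phi}\le\Psi+\frac{\kappa\Gamma}\Phi .$$

The initial potential is $\lambda\sqrt{2T}$. Summing over phases with the first identity of (6) yields
$$\Big\|\sum_{t=1}^Tr_t\Big\|\le\lambda\sqrt{2T}+\sum_{t=1}^T\langle r_t,u_t\rangle .$$
By convexity, $\mathrm{Regret}_T\le\|\sum_tr_t\|-\sum_t\langle r_t,\hat u_t\rangle$, which proves (4). □

## 4 Regret Guarantees

We now construct two probes. The first reuses its samples over many rounds. The second draws new samples in each round, so that an adaptive adversary cannot exploit them.

### 4.1 Regret and Running Time

Let $\beta\in[0,\sqrt T]$ be known. At $\beta=\sqrt T$, both bounds below reach the cost of OGD.

**Theorem 4.1.** *Suppose that $F_t(u)=\varphi_t(\langle a_t,u\rangle)+Q_t(u)$, where:*

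- *the vectors $a_t\in\mathbb B$ and the convex functions $Q_t$ are fixed in advance, and on $\mathbb B$ the gradient $\nabla Q_t$ is $\beta$-Lipschitz with norm at most $1$;*
- *the functions $\varphi_t$ are convex and $1$-Lipschitz, and may be chosen after seeing $x_t$.*

*Then there is a learner that always plays in $\mathcal K$, has $\mathbb E\,\mathrm{Regret}_T=O(\sqrt T)$, and runs in total time*
$$\tilde O\big(d^2(1+\beta\sqrt T)+dT\big).$$

**Theorem 4.2.** *Against an adaptive adversary with $\beta$-smooth convex losses, there is a learner that always plays in $\mathcal K$, has $\mathbb E\,\mathrm{Regret}_T=O(\sqrt T)$, and runs in total time*
$$\tilde O\big(d^2(\sqrt T+\sqrt\beta\,T^{3/4})+dT\big).$$

Both learners use only the subgradients $g_t$. The hidden constants are absolute.

### 4.2 Applications: Kernel Methods

Let $k$ be a kernel with $k(\omega,\omega)\le1$, and fix $d$ landmarks $\omega_i$ with invertible kernel matrix $A$. The predictors $\sum_ix_ik(\omega_i,\cdot)$ of RKHS norm at most one form the set (1). An example $\omega$, which need not be a landmark, has feature vector $y=(k(\omega_i,\omega))_i$, and
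$$\|L^\top y\|^2=y^\top A^{-1}y\le k(\omega,\omega)\le1 .$$
Theorem 4.1 with $\beta=0$ therefore applies to the hinge, logistic and absolute losses, with oblivious examples and arbitrary labels. For $T\ge d$, the amortized cost after factorization is $\tilde O(d)$ per example, whatever the spectrum of $A$.

### 4.3 Proof of Theorem 4.1

*Proof.* Run Anchor with $n=\min\{T,\lceil1+\beta\sqrt T\rceil\}$, and let $J=\lceil\log_2T\rceil$.

**The ideal vectors.** Number the rounds of a phase from $0$. For each level $j=0,\dots,J$, divide them into consecutive blocks of length $2^j$. Level $J$ has a single block. Let $s_I$ be the sum of the vectors $v_t$ received so far in block $I$. Set $\pi_J=1/2$ and $\pi_j=1/(2J)$ for $j<J$, and define the energy
$$E:=\sum_{j=0}^J\pi_j\sum_{I\text{ at level }j}\|s_I\|^2 .$$
Let $\hat E$ be the same expression with $\nu(s_I)$ in place of $\|s_I\|$, where an estimate is recomputed whenever its block receives a vector. Then $E\le\hat E\le4E$, and maintaining $\hat E$ takes time $\tilde O(d)$ per round. The probe stops as soon as $\hat E\ge8\delta^2$.

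Let $s_j(t)$ be the sum of the vectors preceding $v_t$ in its level-$j$ block, and put
$$w_t:=\sum_{j=0}^J\pi_js_j(t).$$
Round $t$ changes $E$ by exactly $2\langle v_t,w_t\rangle+\|v_t\|^2$. At the end of the run, therefore,
$$\sum_t\langle v_t,w_t\rangle\ge\frac{E-\ell}2\ge\delta^2\,\mathbf 1\{\text{stopped}\}-\frac\ell2 .$$
Before each round, $E<8\delta^2$. Jensen's inequality gives $\|w_t\|^2\le E<9\delta^2$. Since $\pi_J=1/2$, we also have $\|\sum_tv_t\|\le4\delta+1$. Thus (3) holds.

**The estimates.** The binary expansion of $t$ partitions the preceding rounds of the phase into a family $\mathcal I_t$ of at most $J$ completed blocks. Each $s_j(t)$ is the sum of $s_I$ over the members of $\mathcal I_t$ below level $j$. Hence
$$w_t=\sum_{I\in\mathcal I_t}q_Is_I,\qquad q_I:=\sum_{j>\mathrm{level}(I)}\pi_j\le1 .$$
A block $I$ can belong to $\mathcal I_t$ only during the $|I|$ rounds that follow it.

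Whenever a block $I$ below level $J$ is completed and the probe does not stop, set
$$k_I:=1+\big\lfloor2J^2(N+\Lambda T/n)\,\nu(s_I)^2/\delta^2\big\rfloor .$$
Let $\hat s_I$ be the average of $\langle z_i,s_I\rangle z_i$ over $k_I$ fresh uniform indices. Repeat this draw until $\nu(\hat s_I-s_I)\le2\delta/J$. The probe outputs $\hat w_t:=\sum_{I\in\mathcal I_t}q_I\hat s_I$.

A single draw is unbiased, with mean squared error at most $N\|s_I\|^2/k_I\le\delta^2/(2J^2)$. By Markov's inequality and (2), it is accepted with probability at least $1/2$. An accepted draw has error at most $2\delta/J$. Thus $\|\hat w_t-w_t\|\le2\delta$ and $\|\hat w_t\|\le5\delta$, so Anchor never replaces $\hat w_t$. By (5),
$$\|\hat u_t-p\|\le n^{-1/2},\qquad\|\hat u_t-u_t\|\le n^{-1/2}. \tag{7}$$

**Running time.** Blocks are sampled only while $\hat E<8\delta^2$. The sampled blocks of a phase therefore satisfy $\sum_I\nu(s_I)^2\le16J\delta^2$, and
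$$\sum_Ik_I\le2\ell+32J^3(N+\Lambda T/n).$$
With probability $1-O(1/T)$, no block needs more than $3J$ draws. Each sampled index costs $O(d)$. Summing over the $O(n\log T)$ phases gives total time $\tilde O(nd^2+dT)$.

**Regret.** We have $-r_t=c_ta_t+\nabla Q_t(\hat u_t)$ with $|c_t|\le1$. By (7) and smoothness,
$$\langle r_t,u_t-\hat u_t\rangle\le|\langle a_t,\hat u_t-u_t\rangle|+|\langle\nabla Q_t(p),\hat u_t-u_t\rangle|+\beta/n. \tag{8}$$
The last terms sum to at most $\sqrt T$.

At the start of a phase, before its dictionary is drawn, the vectors $Wa_t$ and $W\nabla Q_t(p)$ are determined for all future $t$. This is the only place where obliviousness is used. Take these vectors as the set $\mathcal Z$ in Lemma 2.1, and let $\zeta_t$ denote either of the two sequences.

Conditioning on acceptance at most doubles a second moment. So, given the history up to the completion of $I$,
$$\mathbb E\langle\zeta_t,\hat s_I-s_I\rangle^2\le\frac2{k_I}\cdot\frac1N\sum_i\langle z_i,s_I\rangle^2\langle z_i,\zeta_t\rangle^2\le\frac{2\Lambda\|s_I\|^2}{k_I}\le\frac{n\delta^2}{J^2T}. \tag{9}$$
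The corresponding term of (8) is $e_t:=\kappa|\langle\zeta_t,\hat w_t-w_t\rangle|/\Phi$. By (5) and Cauchy–Schwarz,
$$e_t^2\le\frac J{n\delta^2}\sum_{I\in\mathcal I_t}\langle\zeta_t,\hat s_I-s_I\rangle^2 .$$

Charge each sampled block for all of the next $|I|$ rounds up to the horizon, whether or not the phase lasts that long. By (9), its conditional expected charge is at most $|I|/(JT)$. Over all phases, the sampled blocks have total length at most $JT$. Hence $\mathbb E\sum_te_t^2\le1$, and so $\mathbb E\sum_te_t\le\sqrt T$. Substituting into (8) and (4) completes the proof. □

### 4.4 Proof of Theorem 4.2

*Proof.* Run Anchor with $n=\min\{T,\lceil(T(1+\beta\sqrt T))^{1/2}\rceil\}$.

**The ideal vectors.** Let $\chi$ be the Huber function with $\chi(0)=0$ and $\chi'(y)=\max\{-2\delta,\min\{y,2\delta\}\}$. Define
$$\psi(s):=\frac{16}N\sum_i\chi(\langle z_i,s\rangle).$$
By Property 1, $\nabla\psi$ is $16$-Lipschitz. By Property 2, if $\|s\|\le3\delta$ then at least half of the values $\chi(\langle z_i,s\rangle)$ are at least $\|s\|^2/8$, so $\psi(s)\ge\|s\|^2$.

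Let $s$ be the sum of the vectors received so far in the phase, and put $w_t:=\nabla\psi(s)$. The probe stops as soon as $\nu(s)\ge2\delta$. Before each round $\|s\|<2\delta$, so $\|w_t\|\le32\delta$. At the end $\|s\|\le3\delta$, and stopping implies $\|s\|\ge\delta$. Summing the smoothness inequality for $\psi$ gives
$$\sum_t\langle v_t,w_t\rangle\ge\psi(s)-8\ell\ge\delta^2\,\mathbf 1\{\text{stopped}\}-8\ell .$$
Thus (3) holds.

**The estimates.** Let $\hat w_t$ be the average of $16\chi'(\langle z_i,s\rangle)z_i$ over
$$k:=\big\lceil N(2^{15}\ln T+\beta\sqrt T)/n\big\rceil$$
fresh uniform indices. The total time is $\tilde O(nd^2+Tkd)$, which is the claimed bound.

**Regret.** Condition on everything before these indices are drawn. This determines $u_t$ and $F_t$. The sampled vectors have mean $w_t$ and norm at most $32\delta\sqrt N$.

The average of $k$ independent centered vectors of norm at most $a$ has norm above $y$ with probability at most $2e^{-ky^2/(2a^2)}$ (Pinelis, 1994). Hence
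$$\Pr\big(\|\hat w_t-w_t\|>\delta\sqrt n\big)\le2e^{-kn/(8192N)}\le T^{-2}.$$
So Anchor replaces $\hat w_t$ with probability at most $T^{-2}$.

Without replacement, $\hat u_t-u_t$ would be centered, with second moment at most $N/(nk)\le1$ by (5). After replacement its norm is at most $2$. By Cauchy–Schwarz,
$$\|\mathbb E(\hat u_t-u_t)\|\le\frac1T+\frac2{T^2},\qquad\mathbb E\|\hat u_t-u_t\|^2\le\frac N{nk}+\frac4{T^2}.$$
Since $-r_t=\nabla F_t(\hat u_t)$, smoothness gives
$$\mathbb E\langle r_t,u_t-\hat u_t\rangle\le\langle\nabla F_t(u_t),\mathbb E(\hat u_t-u_t)\rangle+\beta\,\mathbb E\|\hat u_t-u_t\|^2=O(1/\sqrt T).$$
The theorem follows from (4). □

## 5 Lower Bounds

**Definition 5.1** (Vector learner). *A vector learner starts with a library of stored vectors, which may depend on $\mathcal K$ and on its random seed. Observed subgradients are stored for free. A vector operation stores $\alpha z+\alpha'z'$, where $z,z'$ are stored vectors and $\alpha,\alpha'$ are real. Each play is a stored vector and counts as one operation. All other computation, including the choice of operands and coefficients, is free.*

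A vector operation stands for $\Theta(d)$ arithmetic operations, and a standard matrix-vector product consists of $d$ vector operations. OGD in ball coordinates is a vector learner whose library is the columns of $L$, and so are our algorithms. The method of Levy and Krause (2019) is one whose library is the columns of $A$ and its starting point.

For $d=2m$, define
$$\mathcal K^*:=\{(x,y)\in\mathbb R^m\times\mathbb R^m:\ \|x\|^2+1024\,T\|y-x\|^2\le1\}.$$
The model is invariant under rotations, so the next theorem also holds for every rotated copy of $\mathcal K^*$.

**Theorem 5.1.** *For every $c_0\ge1$ there is $c>0$ such that the following holds for $0<\beta\le\sqrt T$ and for each class below.*

| | Adversary | Losses | $n_0$ | $n_*$ |
|---|---|---|---|---|
| (a) | oblivious | $\beta$-smooth | $\beta\sqrt T$ | $\min\{n_0,d/\ln T\}$ |
| (b) | adaptive | $\beta$-smooth | $\sqrt\beta\,T^{3/4}$ | $\min\{n_0,d/\ln T\}$ |
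| (c) | adaptive | linear | $\sqrt T$ | $n_0$ |
| (d) | anticipating | linear | $T$ | $n_0$ |

*Suppose that a vector learner has a library of size at most $(dT)^{c_0}$, always plays in $\mathcal K^*$, and has expected regret at most $c_0\sqrt T$ against the class. Then, against some member of the class, its expected number of vector operations is*
$$\Omega\big(d\lfloor cn_*\rfloor/\log(dT)\big).$$
*In case (c), this remains true if the regret is only required to be at most $c_0T^{3/4}$.*

Case (a) with $\beta=\sqrt T$ shows that, for vector learners, Theorem 4.1 cannot extend to all Lipschitz convex losses at nearly linear cost. Case (c) shows that against adaptive linear losses, regret $O(T^{3/4})$ is essentially as expensive as regret $O(\sqrt T)$.

### 5.1 Proof of Theorem 5.1

We show that low regret forces the learner to track a random walk, and that tracking takes many operations.

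Let $n=\lfloor cn_*\rfloor$. We may assume $n\ge1$. We may also assume $m\ge6\ln T$, since otherwise the $T$ plays already give the bound. Put $B=\lfloor T/n\rfloor\ge T/(2n)$ and $\rho=1/(2\sqrt n)$. Draw independent uniform $\sigma_1,\dots,\sigma_n\in\{\pm1\}^m$, and let
$$\xi_0=0,\qquad\xi_k=\xi_{k-1}+\rho\,\sigma_k/\sqrt m .$$
Divide the first $nB$ rounds into $n$ blocks of length $B$, and use zero losses afterwards. In this section a play is written $(x_t,y_t)$, and $(\bar x_k,\bar y_k)$ is its average over block $k$.

**Lemma 5.1.** *If $c$ is small enough, each class contains an adversary, determined by $\sigma$, whose losses depend only on $x$ and against which*
$$\mathbb E\,\frac1n\sum_{k=1}^n\|\bar x_k-\xi_k\|\le\frac\rho{64}. \tag{10}$$

*Proof.* Let $\gamma=\frac12\sqrt{n_0/T}\le\frac12$. In cases (a) and (b) define
$$H(e):=\max_{\|\eta\|\le\gamma}\Big\{\langle\eta,e\rangle-\frac{\|\eta\|^2}{2\beta}\Big\},\qquad\varepsilon:=\gamma\sqrt{\frac{2\ln T}m}.$$
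In cases (c) and (d), let $H=0$ and $\varepsilon=0$. For $t$ in block $k$, write $e_t=x_t-\xi_k$, and let $V_k^2$ be the sum of $\|e_t\|^2$ over the block. The adversary uses the loss
$$\langle\theta_t,x\rangle+H(x-\xi_k),\qquad\|\theta_t\|\le\gamma/3, \tag{11}$$
with $\theta_t$ chosen as follows.

- In (a), $\theta_t=0$.
- In (b) and (c), $\theta_t$ follows projected gradient ascent on the gains $\langle\theta,e_t\rangle$ with adaptive step sizes, restarted in each block. Its regret is at most $\sqrt2V_k$ times the diameter $2\gamma/3$ (Orabona, 2019, Section 4.2), hence at most $\gamma V_k$.
- In (d), $\theta_t=\gamma e_t/(3\|e_t\|)$, or $0$ if $e_t=0$.

The set $\mathcal K^*$ is the image of $\mathbb B$ under $(u,u')\mapsto(u,u+u'/(32\sqrt T))$. So these losses satisfy our normalization and belong to the stated classes.

**Poor tracking gives the adversary a large payoff.** Let $P_k$ be the sum of $\langle\theta_t,e_t\rangle+H(e_t)$ over block $k$. Then
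$$P_k\ge\frac\gamma3B\|\bar x_k-\xi_k\|-\Delta_k, \tag{12}$$
where $\Delta_k$ equals $B\gamma^2/(2\beta)$, $\ \gamma^2/(2\beta)$, $\ \gamma V_k$ and $0$ in the four cases, respectively.

Case (a) follows from $H(e)\ge\gamma\|e\|-\gamma^2/(2\beta)$. Cases (c) and (d) follow from the choice of $\theta_t$. For (b), note that $H(e)$ is a concave function of $\|e\|^2$ that vanishes at zero. By subadditivity, $\sum_tH(e_t)\ge\gamma V_k-\gamma^2/(2\beta)$, which pays for the regret of $\theta_t$.

Since $\|x_t\|\le1$ and $\mathbb E\|\xi_k\|^2\le1/4$, we have $\mathbb EV_k\le2\sqrt B$. Substituting $\gamma$ and using $B\ge T/(2n_0)$ gives, in every case,
$$\mathbb E\Delta_k/(\gamma B)\le3/\sqrt{n_0}. \tag{13}$$

**Low regret bounds the payoff.** In cases (a) and (b), consider a second game, with the same $\sigma$ and the same seed. In it, $H(x-\xi_k)$ is replaced by
$$H_k(x):=\max\Big\{\langle\eta,x-\xi_k\rangle-\frac{\|\eta\|^2}{2\beta}:\ \|\eta\|\le\gamma,\ \langle\eta,\xi_n-\xi_k\rangle\le\varepsilon\Big\}.$$
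This function is convex, $\gamma$-Lipschitz and $\beta$-smooth, and $H_k(\xi_n)\le\varepsilon$. It depends only on $\sigma$, so the second adversary is in the same class as the first. In cases (c) and (d), let the second game equal the first.

The two games have the same plays and feedback provided that, in the first game, $\langle\nabla H(e_t),\xi_n-\xi_k\rangle\le\varepsilon$ for all $t$. In the first game, $e_t$ is independent of $\sigma_{k+1},\dots,\sigma_n$. So in (a) and (b), Hoeffding's inequality shows that each condition fails with probability at most $e^{-2m\varepsilon^2/\gamma^2}=T^{-4}$.

The coordinates of $\xi_k$ are independent and subgaussian with variance proxy $1/(4m)$. Thus $\Pr(\|\xi_k\|>1)\le e^{-m}2^{m/2}\le T^{-3}$.

With probability $1-O(T^{-2})$, the games therefore agree and $(\xi_n,\xi_n)\in\mathcal K^*$. On this event the regret in the second game is at least
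$$X:=\sum_kP_k+\sum_k\sum_{t\in\text{block }k}\langle\theta_t,\xi_k-\xi_n\rangle-nB\varepsilon ,$$
where $X$ is evaluated in the first game. We always have $|X|=O(T^{3/2})$, so $\mathbb EX\le R+O(1)$, where $R$ is the assumed regret bound. The double sum has mean zero, because $\theta_t$ is independent of the later signs.

Combining this with (12) and (13),
$$\mathbb E\,\frac1n\sum_k\|\bar x_k-\xi_k\|\le3\Big(\frac{2R+O(1)}{\gamma T}+\frac3{\sqrt{n_0}}+\frac\varepsilon\gamma\Big)=O\Big(\frac{c_0}{\sqrt{n_*}}\Big).$$
For small $c$ this is at most $\rho/64$. In case (c) with $R=c_0T^{3/4}$, take $\gamma=1/2$ instead. Inequality (13) is unaffected, and the last display still holds. □

**Lemma 5.2.** *Suppose that the losses depend only on $x$ and that (10) holds. Then the learner makes $\Omega(nm/\log(dT))$ vector operations in expectation.*

*Proof.* Let $M\ge T$ be four times the expected number of operations, rounded up. We may assume $2M\le nm$. By Markov's inequality, with probability at least $1/2$ there are at most $M$ operations and $\frac1n\sum_k\|\bar x_k-\xi_k\|\le\rho/16$.

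Feasibility gives $\|\bar y_k-\bar x_k\|\le1/(32\sqrt T)\le\rho/16$. So on this event, with $\bar y_0=0$,
$$\frac1n\sum_k\Big\|\bar y_k-\bar y_{k-1}-\frac{\rho\,\sigma_k}{\sqrt m}\Big\|\le\frac\rho4 .$$
If a fraction $\phi$ of the signs of $\bar y_k-\bar y_{k-1}$ differ from $\sigma_k$, then the $k$-th norm is at least $\rho\sqrt\phi\ge\rho\phi$. Hence the sign pattern of the $nm$ numbers $(\bar y_k-\bar y_{k-1})_i$ agrees with $\sigma$ in at least three quarters of the positions.

We now count the patterns that the learner can produce. Fix its seed, and hence its library, of size $P$. All subgradients have zero $y$-part, so they can be treated as one operand. There are at most $(P+M+1)^{3M}$ ways to choose the operands of $M$ operations and the $T$ played vectors. For each choice, the $nm$ numbers are polynomials of degree at most $M$ in the $2M$ coefficients.

By Warren's theorem, in the form that allows zero signs (Goldberg and Jerrum, 1995), $q\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDq/v)^v$ sign patterns. A fixed pattern agrees with $\sigma$ in three quarters of the positions with probability at most $e^{-nm/8}$. Therefore
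$$\tfrac12\le(P+M+1)^{3M}(4e\,nm)^{2M}e^{-nm/8}.$$
Taking logarithms proves the lemma. □

The two lemmas give the bound of Theorem 5.1 on average over $\sigma$, and hence for some fixed $\sigma$.

## 6 Conclusion

Once an ellipsoid has been factorized, optimal regret does not in general require a matrix-vector product per round. For generalized linear losses with oblivious features, the total work is nearly linear in the input size. For smooth losses, it depends polynomially on the smoothness and on whether the adversary sees past plays.

The results have three limitations. The constants and logarithmic factors are large, and we have not optimized them. The lower bounds concern vector learners, so they do not cover methods based on fast matrix multiplication. Finally, for nonlinear losses against oblivious or adaptive adversaries, the bounds match only up to $d$ products. The exact cost at longer horizons is not determined here.

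## References

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

J. Abernethy, E. Hazan, and A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Transactions on Information Theory*, 2012.

N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

A. Bernstein, S. Bhattacharya, N. Fischer, P. Kiss, and T. Saranurak. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. arXiv:2510.20341, 2025.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In *NeurIPS*, 2019.

Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *STOC*, 2022. arXiv:2203.01599.

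A. Cutkosky and T. Sarlos. Matrix-free preconditioning in online learning. In *ICML*, 2019.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

T. Fuchs, D. Gross, F. Krahmer, R. Kueng, and D. Mixon. Sketching with Kerdock's crayons: Fast sparsifying transforms for arbitrary linear maps. *SIAM Journal on Matrix Analysis and Applications*, 2022.

D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In *COLT*, 2022.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. In *ICML*, 2025.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

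K. Y. Levy and A. Krause. Projection free online learning over smooth sets. In *AISTATS*, 2019.

Z. Lu, N. Brukhim, P. Gradu, and E. Hazan. Projection-free adaptive regret with membership oracles. In *ALT*, 2023.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NeurIPS*, 2016.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 2010.

Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. In *COLT*, 2022.

Z. Mhammedi. Online convex optimization with a separation oracle. In *COLT*, 2025.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

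U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
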